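\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\post}{\pi_{n,\alpha}}
\newcommand{\pf}{\pi_{\rm f}}

\begin{document}

\title{Sharp concentration rates of the fractional posterior\\ in 1-bit matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1-bit matrix completion, a $d_1\times d_2$ matrix of rank $r$ is estimated from $n$ binary responses at random positions. With $d=d_1+d_2$, Mai (2024) proved that the fractional posterior concentrates at rate $rd\log(nd_1d_2)/n$ under any sampling distribution. We determine how much of this logarithm is necessary. For bounded matrices and $rd\le n\le d_1d_2$, the low-rank factorization prior gives the rate $(rd/n)\log(en/(rd))$. With a soft penalty on large entries, it gives $(rd/n)\log(e\min\{\mu,n/(rd)\})$, where $\mu\ge1$ measures the non-uniformity of the sampling. For bounded $\mu$, this is the minimax rate with no logarithmic factor, and it also holds in Frobenius norm. Neither the rank nor the sampling distribution needs to be known. We prove matching lower bounds for these priors. Moreover, among all priors that do not depend on the sampling distribution, the smallest price of adapting to the rank is a factor of exact order $\log\min\{\mu,n/d\}$. A logarithm-free rate is also obtained with a spectral scaled Student prior.
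\end{abstract}

\section{Introduction}

Matrix completion asks for the reconstruction of a large matrix from a small sample of its entries, as in a recommender system where each user rates a few items. The task is feasible when the matrix has low rank, both without noise (Cand\`es and Recht, 2009) and with noise (Koltchinskii et al., 2011).

Votes and many ratings take only two values. This leads to 1-bit matrix completion, introduced by Davenport et al.\ (2014) and studied further by Cai and Zhou (2013) and Cottet and Alquier (2018). For a bounded $d_1\times d_2$ matrix of rank $r$ and $d=d_1+d_2$, Klopp et al.\ (2015) proved a minimax lower bound of order $rd/n$ and an upper bound with an extra factor $\log d$. Under conditions on the sampling, this factor has since been removed for penalized estimators by Alaya and Klopp (2019), and by Liu and Weng (2024) for real-valued entries sampled with replacement.

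The Bayesian bounds that we know of all keep a logarithm (Mai and Alquier, 2015; Alquier and Ridgway, 2020; Mai, 2021). Wang and Yang (2026) refine the complexity term through a real log canonical threshold, which is a coefficient of $\log n$. For real-valued entries, Mai (2021) records as open whether a Bayesian method can reach the rate $rd/n$. The work closest to ours is Mai (2024), who studies the fractional posterior (Bhattacharya et al., 2019) in the 1-bit model and obtains the rate $rd\log(nd_1d_2)/n$ for every sampling distribution.

We improve that theorem and show that the improvement is sharp. With the same factorization prior and arbitrary sampling, we reduce the logarithm to $\log(en/d)$, and to $\log(en/(rd))$ for bounded matrices. The polynomial failure probability becomes exponential. After adding a soft penalty on large entries, we reduce the logarithm further to $\log(e\mu)$, where $\mu$ is the constant in the sampling assumptions of Klopp et al.\ (2015). For bounded $\mu$, this answers the 1-bit version of the question above positively. For general sampling the answer is negative: every prior that adapts to the rank without knowing the sampling distribution loses a logarithm in its concentration rate.

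The upper bounds use the localized PAC-Bayesian inequality of Zhang (2006) and Catoni (2007). Khribch and Alquier (2024) have used this device to remove logarithms for fractional posteriors in parametric models such as logistic regression. It requires an \emph{upper} bound on the prior mass near the truth. We obtain one from rotation invariance alone, and it matches our lower bound on that mass one singular value at a time. Thus no condition on the spectrum or the singular vectors is needed.

Our lower bounds compare prior masses, as in Castillo (2008). The hard instances are built on the mistake tree for thresholds (Littlestone, 1988). Feldman and Xiao (2015) used such trees for communication lower bounds, and Nachum et al.\ (2018) proved information lower bounds for direct sums of thresholds. Here the trees are embedded in bounded low-rank matrices through sampling weights that vary over many scales.

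Since the invariance argument is not tied to a factorization, it also applies to the spectral scaled Student prior of Dalalyan (2020), the second prior considered by Mai (2024).

Section~\ref{sec:model} describes the model and the factorization prior. Section~\ref{sec:main} states the upper and lower bounds, and Section~\ref{sec:student} treats the Student prior. The proofs are in Section~\ref{sec:proofs}.

\section{Notations and method}\label{sec:model}

\subsection{Notations}

We take $d_1\ge d_2$ without loss of generality, and put $d=d_1+d_2$ and $[m]=\{1,\dots,m\}$. The Euclidean norm is $|\cdot|$. The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. For nonnegative weights $W$, let $\|M\|_W^2=\sum_{ij}W_{ij}M_{ij}^2$. The uniform distribution on $[d_1]\times[d_2]$ is $\U$, so that $\|M\|_\U^2=\|M\|_F^2/(d_1d_2)$.

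We write $\KL$ for the Kullback--Leibler divergence. For distributions $P,P'$ with densities $p,p'$,
\[
D_\alpha(P,P')=\frac1{\alpha-1}\log\int p^\alpha (p')^{1-\alpha},
\qquad H^2(P,P')=\int\big(\sqrt p-\sqrt{p'}\big)^2 .
\]
Positive constants $c,C$ may change from line to line and depend only on their subscripts.

\subsection{1-bit matrix completion}

The data are $n$ independent copies $(\omega_s,Y_s)$ of a pair $(\omega,Y)$ with law $P_{M^*}$. The position $\omega$ has an unknown distribution $\Pi$ on $[d_1]\times[d_2]$, and
\[
\mathbb P(Y=y\mid\omega)=f(yM^*_\omega),\qquad y\in\{-1,1\},\qquad f(x)=\frac{e^x}{1+e^x}.
\]
The likelihood is $L_n(M)=\prod_s f(Y_sM_{\omega_s})$. For a prior $\pi$, the fractional posterior and its mean are
\[
\post(\mathrm dM)\propto L_n(M)^\alpha\,\pi(\mathrm dM),\qquad \hat M=\int M\dd\post .
\]
Unless stated otherwise, $\alpha\in(0,1)$. We measure the non-uniformity of $\Pi$ by
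\[
\mu(\Pi)=\max\Big\{\frac1{d_1d_2\min_{ij}\Pi_{ij}},\ d_2\max_i\sum_j\Pi_{ij},\ d_2\max_j\sum_i\Pi_{ij}\Big\}\in[1,\infty].
\]
Thus $\mu(\U)=1$, and a bound on $\mu(\Pi)$ amounts to assumptions H2 and H3 of Klopp et al.\ (2015).

\subsection*{Low-rank factorization prior}

Fix $K\in[d_2]$, $a>0$ and $0<b\le n^{-1/2}$. One may always take $K=d_2$. Draw $\gamma_1,\dots,\gamma_K$ independently from the inverse-Gamma law $\pi^\gamma$ with density $b^a\gamma^{-a-1}e^{-b/\gamma}/\Gamma(a)$. Given $\gamma$, draw the rows of $L\in\mathbb R^{d_1\times K}$ and $R\in\mathbb R^{d_2\times K}$ independently from $\mathcal N(0,\mathrm{diag}(\gamma))$. Let $\pf$ be the law of $LR^\top$. A Gamma hyperprior is discussed in Remark~\ref{rem:gamma}.

For a base prior $\pi_0$ and a level $\kappa\in[1,\infty]$, we use the prior
\begin{equation}\label{eq:prior}
\pi(\mathrm dM)\propto e^{-nq(M)}\pi_0(\mathrm dM),\qquad
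q(M)=\frac1{d_1d_2}\sum_{ij}\big(|M_{ij}|-\kappa\big)_+^2 .
\end{equation}
If $\kappa=\infty$, then $q=0$, and $\pi_0=\pf$ gives the prior of Mai (2024). A finite $\kappa$ is a soft version of the constraint $\|M\|_\infty\le\kappa$ used by frequentist estimators.

\section{Main results}\label{sec:main}

Up to and including Proposition~\ref{prop:penalty}, the prior is \eqref{eq:prior} with $\pi_0=\pf$.

\begin{assume}\label{ass}
For some $r\in[K]$ with $rd\le n$, we have $M^*=\bar U\bar V^\top$, where $\bar U$ and $\bar V$ have $r$ columns and all their rows have Euclidean norm at most $B\sqrt r$. Moreover, $\|M^*\|_\infty\le\kappa$.
\end{assume}

The last condition is void when $\kappa=\infty$. The condition on the rows holds if the entries of the factors are bounded by $B$, as in Mai (2024). By Lemma~\ref{lem:john}, it also holds for every matrix of rank at most $r$, with $B^4=\|M^*\|_\infty^2/r$. Put
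\[
\ell_n=\log\Big(e+\frac{nB^4}d\Big),\qquad
\Lambda=\|M^*\|_\infty+\log\frac{\kappa\,\mu(\Pi)}{\alpha(1-\alpha)}\in(1,\infty].
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $\Pi$,
\[
\E\int D_\alpha(P_M,P_{M^*})\,\post(\mathrm dM)\le\frac{C_a}{1-\alpha}\,\varepsilon_n,
\]
where
\[
\varepsilon_n=\frac{rd}n\min\Big\{\ell_n,\ \Lambda+\frac rd\,\ell_n\Big\}+\frac rn\log\frac1{b\sqrt n}.
\]
\end{theorem}

The last term vanishes for $b=n^{-1/2}$. For the value $b=B^2/[512(nd_1d_2)^4K^2d_1^2]$ of Mai (2024), it is at most $C_B$ times the first term, because $\log(1/b)\le C_B\log n\le C_B(\ell_n+d)$.

The next result bounds an exponential moment of
\[
\cR(M)=(1-\alpha)D_\alpha(P_M,P_{M^*})+q(M).
\]

\begin{theorem}\label{thm:prob}
Under Assumption~\ref{ass}, for every $\Pi$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
\frac n2\int\cR\dd\post\le\log\int e^{n\cR/2}\dd\post\le C_a(n\varepsilon_n+x).
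\]
\end{theorem}

\begin{remark}
Taking $x=n\varepsilon_n$ gives the failure probability $2e^{-n\varepsilon_n}$, in place of $2/(n\varepsilon_n)$ in Mai (2024). With $K=d_2$ and $b=n^{-1/2}$, the prior involves none of $r$, $B$ and $\Pi$. The level $\kappa$ enters $\varepsilon_n$ only through its logarithm, so it may be chosen generously.
\end{remark}

\begin{corollary}\label{cor:hell}
Let $\mathrm{rank}(M^*)\le r\le K$, $\|M^*\|_\infty\le\kappa<\infty$ and $e^{-d}\le b\sqrt n\le1$. If $rd\le n\le rd\,e^{d/r}$, in particular if $rd\le n\le d_1d_2$, then $\varepsilon_n$ and $\E\int H^2(P_M,P_{M^*})\dd\post$ are both at most
\[
C_{a,\alpha,\kappa}\,\frac{rd}n\,\log\Big(e\min\Big\{\mu(\Pi),\frac n{rd}\Big\}\Big).
\]
\end{corollary}

We turn to the parameter matrix itself. Put
\[
A=\frac{128\,\kappa^2\mu(\Pi)\,e^{2\|M^*\|_\infty+2}}{\alpha(1-\alpha)}.
\]

\begin{theorem}\label{thm:frob}
Suppose that Assumption~\ref{ass} holds and $A<\infty$. For every $x>0$, with probability at least $1-2e^{-x}$,
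\[
\frac{\|\hat M-M^*\|_F^2}{d_1d_2}\le\int\frac{\|M-M^*\|_F^2}{d_1d_2}\dd\post\le C_aA\Big(\varepsilon_n+\frac xn\Big).
\]
\end{theorem}

\begin{remark}
In the setting of Corollary~\ref{cor:hell} with bounded $\mu(\Pi)$, the rate is $rd/n$, which matches Theorem~3 of Klopp et al.\ (2015). It holds as soon as $n\ge rd$. By comparison, the Frobenius bound stated in Mai (2024) carries the factor $1/\min_{ij}\Pi_{ij}\ge d_1d_2$.
\end{remark}

The penalty cannot be dropped from Theorem~\ref{thm:frob}.

\begin{proposition}\label{prop:penalty}
Let $\kappa=\infty$, $K\ge2$, $e^{-d}\le b\sqrt n\le1$, $d_1=d_2$, $4d\le n\le d_1d_2$ and $\Pi=\U$. There is a matrix $M^*$ of rank two, with entries in $[0,1]$, such that
\[
\E\int\|M-M^*\|_\U^2\dd\post\ge c_a(d/n)^{5/6}.
\]
\end{proposition}

We now show that the logarithm left in Corollary~\ref{cor:hell} is necessary. For $\mu\in[1,\infty]$, let $\mathcal P(r,\mu)$ be the set of pairs $(\Pi,M^*)$ with $\mu(\Pi)\le\mu$, $\mathrm{rank}(M^*)\le r$ and $\|M^*\|_\infty\le1$. In the next two results, $\pi$ is any probability measure on $\mathbb R^{d_1\times d_2}$. It may depend on $n$, $\alpha$ and $\mu$, but not on $\Pi$ or on the data. Define
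\[
\psi_r(\pi)=\sup_{\mathcal P(r,\mu)}\E\int\|M-M^*\|_\Pi^2\dd\post,\qquad
G_\pi=-\log\int e^{-2n\|M\|_\U^2}\dd\pi .
\]

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1]$. Let $r\ge2$ and $T\ge1$ be integers with $9^T\le\min\{\mu/2,\ n/(rd),\ d_2/r\}$. Then every prior $\pi$ satisfies
\begin{align}
\sup_{\mathcal P(r,\mu)}\E\int H^2(P_M,P_{M^*})\dd\post&\ge\frac cn\Big(\frac{rdT}{16}-G_\pi\Big),\label{eq:low1}\\
\psi_r(\pi)+T\psi_0(\pi)&\ge c\,\frac{rdT}n .\label{eq:low2}
\end{align}
For the prior \eqref{eq:prior} with $\pi_0=\pf$ and any $\kappa\in[1,\infty]$, we have $G_\pi\le C_ad$.
\end{theorem}

\begin{remark}
Suppose that $r\ge2$, $n\le d_1d_2$, and $\min\{\mu,n/(rd)\}$ exceeds a constant depending on $a$. Then \eqref{eq:low1} matches Corollary~\ref{cor:hell}. With $\mu=\kappa=\infty$ it matches Theorem~\ref{thm:main}, so $(rd/n)\log(n/(rd))$ is the exact worst-case rate of the posterior of Mai (2024) over bounded matrices. The matrices in the proof have factors with entries in $[-1,1]$, so they also lie in the class considered there.
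\end{remark}

By \eqref{eq:low2}, a prior can avoid the logarithm at rank $r$ only if its risk at $M^*=0$ is at least of order $rd/n$. This determines the price of adaptation.

\begin{corollary}\label{cor:adapt}
Let $\alpha\in(0,1)$, $36\le\mu\le\infty$ and $36d\le n\le d_1d_2$. With the infimum taken over all priors,
\[
c\,\log\min\Big\{\mu,\frac nd\Big\}\le\inf_\pi\ \max_{1\le r\le n/d}\frac{\psi_r(\pi)}{rd/n}\le C_\alpha\log\min\Big\{\mu,\frac nd\Big\}.
\]
\end{corollary}

\begin{remark}
The lower bounds concern the posterior expected loss. They do not apply to the posterior mean or to priors built from the observed positions. The upper bounds do not cover $\alpha=1$. We also leave open whether the unpenalized prior has a logarithm-free R\'enyi rate under uniform sampling.
\end{remark}

\section{Results with a spectral scaled Student prior}\label{sec:student}

As in Mai (2024), let $\tau=1/n$ and
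\[
\pi_{st}(M)\propto\det(\tau^2I_{d_1}+MM^\top)^{-(d+2)/2}.
\]
The rate obtained there is of order $(rd/n)\log(1+n\|M^*\|_F/\sqrt r)$. With the penalty, the logarithm multiplies $r^2$ instead of $rd$.

\begin{theorem}\label{thm:student}
Use the prior \eqref{eq:prior} with $\pi_0=\pi_{st}$ and $\kappa<\infty$. Let $r\in[d_2]$, $rd\le n$, $\mathrm{rank}(M^*)\le r$ and $\|M^*\|_\infty\le\kappa$. Then the conclusions of Theorems~\ref{thm:main}, \ref{thm:prob} and~\ref{thm:frob} hold, with an absolute constant in place of $C_a$, for
\[
\varepsilon_n=\frac{rd\,\Lambda+r^2\log n}{n}.
\]
\end{theorem}

\begin{remark}
For fixed $\alpha$ and bounded $\kappa$ and $\mu(\Pi)$, this rate is $rd/n$ whenever $r\le d/\log n$. This prior has $G_\pi\le3$, so the term $\log\mu(\Pi)$ is again necessary by \eqref{eq:low1}.
\end{remark}

\section{Proofs}\label{sec:proofs}

Put $\lambda_n(M)=\log\{L_n(M)/L_n(M^*)\}$, so that
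\begin{equation}\label{eq:mgf}
\E e^{\alpha\lambda_n(M)}=e^{-n(1-\alpha)D_\alpha(P_M,P_{M^*})}.
\end{equation}
The function $-\log f$ is $1$-Lipschitz and has second derivative in $[0,1/4]$. With $f$ applied entrywise, we have
\begin{equation}\label{eq:div}
\KL(P_{M^*},P_M)\le\tfrac18\|M-M^*\|_\Pi^2,\qquad
\|f(M)-f(M^*)\|_\Pi^2\le H^2(P_M,P_{M^*})\le\frac{D_\alpha(P_M,P_{M^*})}\alpha .
\end{equation}
The first bound is Taylor's formula, and the second bounds total variation by $H$ at each position. The third follows from $H^2\le D_{1/2}\le\max\{1,(1-\alpha)/\alpha\}D_\alpha$ (van Erven and Harremo\"es, 2014). We also use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
-\log\int e^{-g}\dd\pi\le\int g\dd\rho+\KL(\rho,\pi),
\end{equation}
in which equality holds for $\rho\propto e^{-g}\pi$.

Write $M^*=\sqrt{d_1d_2}\sum_{l\le r}\sigma_lu_lv_l^\top$, with $\sigma_l\ge0$ and orthonormal families $(u_l)$ and $(v_l)$. Their coordinates are $u_{il}$ and $v_{jl}$. Define
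\[
\Phi(t)=\frac12\sum_{l\le r}\log\Big(1+\frac{t\sigma_l^2}d\Big),\qquad Z=\int e^{-n\cR/2}\dd\pi_0\le1 .
\]
For $\eta_1,\eta_2\in(0,1]$, let $\mathcal E(\eta)=\frac r2\{d_1\log(1/\eta_1)+d_2\log(1/\eta_2)\}$. When $\Lambda<\infty$ we shall take
\begin{equation}\label{eq:eta}
\eta_1=\frac1{\kappa^2\mu(\Pi)},\qquad\eta_2=\frac{d_2}{d_1}\,\eta_1 .
\end{equation}
For this choice $\mathcal E(\eta)\le2rd\Lambda$, since $d_2\log(d_1/d_2)\le d_1$.

For a law $\rho$ on matrices, let $w_{ij}=\int(M_{ij}-M_{ij}^*)^2\dd\rho$. With $C_0=300$, we call $\rho$ \emph{admissible} if
\[
\Big\|\int M\dd\rho-M^*\Big\|_\infty\le\frac2n,\qquad\max_{ij}w_{ij}\le C_0,\qquad
\sum_{ij}W_{ij}w_{ij}\le C_0\frac{rd}n\quad\text{for }W\in\{\Pi,\U\}.
\]

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:prob}]
The first inequality of Theorem~\ref{thm:prob} is Jensen's. Theorem~\ref{thm:main} follows from Theorem~\ref{thm:prob} by integrating the tail, as $n\varepsilon_n\ge1$. By Lemma~\ref{lem:local}, it remains to find an admissible $\rho$ with $\KL(\rho,\pf)+\log Z\le C_an\varepsilon_n$. We give one for each term of the minimum.

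\emph{First term.} Apply Lemma~\ref{lem:gauss} to the columns $x_l,y_l$ of $\bar U,\bar V$, with $\beta_l=B^2$ and $\eta_1=\eta_2=1$. Since $s_lB^2\le d/n$, the bound on the rows gives $w_{ij}\le5rd/n\le5$. So $\rho$ is admissible. As $Z\le1$,
\[
\KL(\rho,\pf)+\log Z\le C_a\,rd\,\ell_n+ar\log\frac1{b\sqrt n}.
\]

\emph{Second term.} We may assume $\Lambda<\infty$. Lemma~\ref{lem:compare} gives $n\cR(M)/2\ge8t\|M-M^*\|_\U^2$ with $t=n/(16A)$. We have $\log(16A)\le C\Lambda$ and
\[
\Phi(n)-\tfrac r2\log(16A)\le\Phi(t)\le\Phi(n).
\]
Given $\gamma$, the columns of $L$ and $R$ are independent isotropic Gaussian vectors. Hence Lemma~\ref{lem:orbit} applies to $\pf$ and yields
\begin{equation}\label{eq:Z}
\log Z\le-d\,\Phi(n)+4r\,\Phi(n)+Crd\Lambda .
\end{equation}
Now apply Lemma~\ref{lem:gauss} with $x_l=\sqrt{d_1\sigma_l}\,u_l$, $y_l=\sqrt{d_2\sigma_l}\,v_l$, $\beta_l=\sigma_l$ and \eqref{eq:eta}. Here $s_l\sigma_l\le d/n$ and $s_l\sigma_l\le(\sigma_l+b)\sigma_l\le2\sigma_l^2+1/n$, so $\rho$ is admissible by Lemma~\ref{lem:adm}. Moreover,
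\[
\KL(\rho,\pf)\le(d+a)\Phi(n)+C_ard\Lambda+ar\log\frac1{b\sqrt n}.
\]
When this is added to \eqref{eq:Z}, the terms $d\,\Phi(n)$ cancel and $(4r+a)\Phi(n)$ remains. Finally, $\|M^*\|_*\le\|\bar U\|_F\|\bar V\|_F$ gives $\sum_l\sigma_l\le rB^2$. By concavity,
\[
\Phi(n)\le\sum_l\log\big(1+\sigma_l\sqrt{n/d}\big)\le r\log\big(1+B^2\sqrt{n/d}\big)\le r\ell_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hell}]
By Lemma~\ref{lem:john}, we may choose $B$ so that $\ell_n\le\log(1+\kappa^2)+\log(en/(rd))$. If $n\le rd\,e^{d/r}$, this gives $r\ell_n/d\le C_\kappa$. The last term of $\varepsilon_n$ is at most $rd/n$, and the bound on $\varepsilon_n$ follows. Theorem~\ref{thm:main} and \eqref{eq:div} give the Hellinger bound. Note also that $d_1d_2\le d^2\le rd\,e^{d/r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frob}]
Combine Jensen's inequality, Lemma~\ref{lem:compare} and Theorem~\ref{thm:prob}.
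\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:penalty}]
Let $X=n/d\in[4,d/4]$ and $\delta=\lfloor d_1X^{-2/3}\rfloor/d_1$, so that $X^{-2/3}/2\le\delta\le X^{-2/3}\le1/2$. Take $I\subset[d_1]$ of size $\delta d_1$. Let $z_i=\delta^{-1/4}$ on $I$ and $z_i=\delta^{1/4}$ off $I$. Define $M^*$ to be $0$ on $I\times I$ and equal to $zz^\top$ elsewhere. Its four blocks have the values $0,1,1,\sqrt\delta$. Hence it has rank two and $\sigma_1\sigma_2=\delta(1-\delta)\ge X^{-2/3}/4$.

Apply Lemma~\ref{lem:gauss} to the rank-one matrix $zz^\top$, with $\beta_1=|z|^2/d_1\le2\sqrt\delta$ and $\eta_1=\eta_2=1$. The resulting $\rho$ has mean $zz^\top$, and
\[
\int\|M-zz^\top\|_\U^2\dd\rho\le\frac{5d}n,\qquad\KL(\rho,\pf)\le\frac{d+a}6\log X+C_ad .
\]
The Lipschitz property gives $\KL(P_{M^*},P_{zz^\top})\le\delta^2\delta^{-1/2}\le d/n$. A Taylor expansion at $zz^\top$ then gives $n\int\KL(P_{M^*},P_M)\dd\rho\le2d$.

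Take $t=4\theta dX^{5/6}$ with $\theta\ge1$. Then $\Phi(t)\ge\log(t\sigma_1\sigma_2/d)\ge\log\theta+\frac16\log X$. Use Lemma~\ref{lem:reverse} with $S=8t\|M-M^*\|_\U^2$, and Lemma~\ref{lem:orbit} with $r=2$:
\[
8t\,\E\int\|M-M^*\|_\U^2\dd\post\ge(d-8)\log\theta-\frac{8+a}6\log X-C_ad .
\]
Since $d\ge16$ and $\log X\le d$, the right side is at least $d$ for some $\theta$ depending only on $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: the matrices.} Put
\[
k=r-1,\qquad Q=d_1kT\ge\frac{rdT}4,\qquad m=\Big\lfloor\frac{d_2}{k2^{T+1}}\Big\rfloor\ge\frac{d_2}{k2^{T+2}},\qquad h=\Big(\frac{9^Td_1k}{30n}\Big)^{1/2}\le1 .
\]
For each $l\in[k]$ and each word $p$ over $\{-1,1\}$ of length $0,\dots,T-1$, reserve a set $J(l,p)$ of $m$ columns, all these sets being disjoint. The set $J_0$ of unused columns has at least $d_2/2$ elements. Let $\U_0$ be uniform on $[d_1]\times J_0$, so that $\U_0\le2\U$.

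For a word $p$, put $z(p)=\sum_sp_s3^{-s}\in[-\frac12,\frac12]$. Let $\xi_{il}=(\xi_{il1},\dots,\xi_{ilT})$, for $i\in[d_1]$ and $l\in[k]$, be independent uniform words of length $T$. Set
\[
M^\xi_{ij}=h\{z(\xi_{il})-z(p)\}\quad\text{for }j\in J(l,p),\qquad M_{ij}^\xi=0\quad\text{for }j\in J_0 .
\]
Then $\|M^\xi\|_\infty\le h$. Also $M^\xi=\bar U\bar V^\top$ with $r$ columns. Row $i$ of $\bar U$ is $(z(\xi_{i1}),\dots,z(\xi_{ik}),1)$. For $j\in J(l,p)$ we take $\bar V_{jl}=h$ and $\bar V_{jr}=-hz(p)$, and all other entries of $\bar V$ are zero.

For $t\in[T]$, define the cell $\mathcal C_{ilt}=\{i\}\times J(l,(\xi_{ils})_{s<t})$. On this cell $M_{ij}^\xi=h\sum_{s\ge t}\xi_{ils}3^{-s}$, and so
\begin{equation}\label{eq:cell}
\tfrac12h3^{-t}\le\xi_{ilt}M_{ij}^\xi\le\tfrac32h3^{-t}.
\end{equation}

\emph{Step 2: the sampling distributions.} Let
\[
\Pi^\xi=\frac{9^{-T}}2\,\U+\sum_{i,l,t}\frac{9^{t-T}}{2d_1k}\,\mathrm{Unif}(\mathcal C_{ilt})+\theta\,\U_0,
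\]
where $\theta\in[\frac7{16},\frac12]$ makes the total mass one. Every row has mass $1/d_1$, and every column has mass at most $(\frac12+2^{T+1})/d_2$. Hence $\mu(\Pi^\xi)\le2\cdot9^T$ and $(\Pi^\xi,M^\xi)\in\mathcal P(r,\mu)$.

If $j\in J(l,p)$ and $p$ has length $t-1$, then $(i,j)\in\mathcal C_{ilt}$ with probability $2^{1-t}$. Thus $d_1d_2\,\E_\xi\Pi_{ij}^\xi\le\frac12+4(2/9)^{T-t}$. Together with $\U_0\le2\U$, this gives $\E_\xi\Pi^\xi\le5\U$. By \eqref{eq:cell},
\[
n\|M^\xi\|_{\Pi^\xi}^2\le\tfrac12n9^{-T}h^2(1+\tfrac94T)\le Q/15 .
\]
So, by \eqref{eq:div}, every fixed $M$ satisfies $n\,\E_\xi\KL(P_{M^\xi},P_M)\le2n\|M\|_\U^2+Q/60$, where both laws use $\Pi^\xi$. For $\rho\propto e^{-2n\|M\|_\U^2}\pi$, equality in \eqref{eq:dv} gives
\begin{equation}\label{eq:cost}
\KL(\rho,\pi)+n\int\E_\xi\KL(P_{M^\xi},P_M)\dd\rho\le G_\pi+Q/60 .
\end{equation}

\emph{Step 3: sign errors.} Let $e_{ilt}(M)$ be the fraction of positions $(i,j)\in\mathcal C_{ilt}$ with $\xi_{ilt}M_{ij}\le0$, and let $N_\xi(M)=\sum_{i,l,t}e_{ilt}(M)$. Fix $M$. Given $(\xi_{ils})_{s<t}$, the cell is determined, and the two equally likely values of $e_{ilt}$ lie in $[0,1]$ and have sum at least one. By convexity, the conditional mean of $\exp(-e_{ilt})$ is at most $(1+e^{-1})/2\le e^{-1/3}$. Conditioning successively, we obtain
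\begin{equation}\label{eq:tree}
\E_\xi e^{-N_\xi(M)}\le e^{-Q/3}\qquad\text{for every }M.
\end{equation}
At a position counted by $e_{ilt}$, \eqref{eq:cell} gives $|M_{ij}-M_{ij}^\xi|\ge h3^{-t}/2$. Since $f'\ge1/6$ on $[-1,1]$, it also gives $|f(M_{ij})-f(M_{ij}^\xi)|\ge h3^{-t}/12$. Summing over the cells and using \eqref{eq:div},
\begin{equation}\label{eq:errors}
N_\xi(M)\le240\,n\|M-M^\xi\|_{\Pi^\xi}^2,\qquad N_\xi(M)\le8640\,nH^2(P_M,P_{M^\xi}).
\end{equation}
Lemma~\ref{lem:reverse}, \eqref{eq:cost} and \eqref{eq:tree} give $\E\int N_\xi\dd\post\ge Q/4-G_\pi$. With \eqref{eq:errors}, this proves \eqref{eq:low1}.

\emph{Step 4: proof of \eqref{eq:low2}.} Let $G(W)=-\log\int e^{-n\|M\|_W^2}\dd\pi$, which is nondecreasing in $W$. Put $g(s)=G(s\U+\U_0)$, so that $G_\pi\le g(2)$.

Take $W=9^{-T}\U+\U_0$ and $S_\xi=N_\xi+n\|M\|_W^2$. We have $W\le3\Pi^\xi$ and $2n\|M^\xi\|_W^2\le2n9^{-T}h^2\le Q/15$. Therefore $S_\xi\le246\,n\|M-M^\xi\|_{\Pi^\xi}^2+Q/15$. By \eqref{eq:tree}, $-\log\int\E_\xi e^{-S_\xi}\dd\pi\ge Q/3+g(9^{-T})$. Lemma~\ref{lem:reverse} and \eqref{eq:cost} now yield
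\begin{equation}\label{eq:half}
246\,n\psi_r(\pi)\ge Q/4-\{g(2)-g(9^{-T})\}.
\end{equation}

The risk at zero controls the increments of $g$. For $s\in\{9^{-1},\dots,9^{-T}\}$, let $\Pi^s=s\U+(1-s)\U_0$, which satisfies $\mu(\Pi^s)\le\mu$. Apply Lemma~\ref{lem:reverse} to the pair $(\Pi^s,0)$, with $S=18n\|M\|_{\Pi^s}^2$ and $\rho\propto\exp(-n\|M\|_{\Pi^s}^2/8)\,\pi$. By \eqref{eq:div},
\[
18\,n\psi_0(\pi)\ge G(18\Pi^s)-G(\Pi^s/8)\ge g(18s)-g(s).
\]
Summing over $s$ and using the monotonicity of $g$, we get $g(2)-g(9^{-T})\le18\,Tn\psi_0(\pi)$. With \eqref{eq:half}, this proves \eqref{eq:low2}.

\emph{Step 5: the bound on $G_\pi$.} The normalizing constant in \eqref{eq:prior} is at most one, and $q(M)\le\|M\|_\U^2$. Hence
\begin{equation}\label{eq:G}
G_\pi\le-\log\int e^{-3n\|M\|_\U^2}\dd\pi_0 .
\end{equation}
For $\pi_0=\pf$, use \eqref{eq:dv} with $\rho$ equal to $\pf$ conditioned on $\gamma\in[b,2b]^K$. By \eqref{eq:ig} below, $G_\pi\le C_aK+12nKb^2\le C_ad$.
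\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Let $T\ge1$ be the largest integer with $2(T+1)9^T\le\min\{\mu,n/d\}$, so that $T\ge c\log\min\{\mu,n/d\}$. Since $n/d\le d_2$, Theorem~\ref{thm:lower} applies with $r=T+1$. Let $\Omega$ be the maximum in the statement for a given prior. As $\psi_0\le\psi_1$, \eqref{eq:low2} gives $\Omega(r+T)\ge crT$. This proves the lower bound.

For the upper bound, let $M^\circ$ be the entrywise projection of $M$ onto $[-1,1]$. Take the image under $M\mapsto M^\circ$ of the prior \eqref{eq:prior}, with $\pi_0=\pf$, $\kappa=a=1$, $K=d_2$ and $b=n^{-1/2}$. Its fractional posterior is the image of $\tilde\pi\propto e^{\alpha\lambda_n(M^\circ)-nq(M)}\pf$.

Put $\cR'(M)=\cR(M^\circ)+q(M)$. We have $q(M^\circ)=0$, $|M^\circ_{ij}-M^*_{ij}|\le|M_{ij}-M^*_{ij}|$, and $q(M)=\|M-M^\circ\|_\U^2\le\|M-M^*\|_\U^2$. Jensen's inequality and \eqref{eq:mgf}--\eqref{eq:dv} therefore give, for admissible $\rho$,
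\[
\frac n2\,\E\int\cR'\dd\tilde\pi\le\E\log\int e^{n\cR'/2}\dd\tilde\pi\le\log\int e^{-n\cR'/2}\dd\pf+\KL(\rho,\pf)+2C_0rd .
\]
Lemma~\ref{lem:compare}, applied to $M^\circ$, gives $\|M-M^*\|_\U^2\le2A\cR'(M)$. So the proof of Theorem~\ref{thm:prob}, with $2A$ in place of $A$, bounds the right side by $Cn\varepsilon_n$. Finally, $\|M^\circ-M^*\|_\Pi^2\le36\,\cR'(M)/\{\alpha(1-\alpha)\}$ by \eqref{eq:div}, and Corollary~\ref{cor:hell} bounds $\varepsilon_n$.
\end{proof}

\subsection{Proofs for Section \ref{sec:student}}

Put $\nu=d+2$, $\Delta(S)=\det(I+SS^\top)=\Delta(S^\top)$ and $F(k)=\prod_{j\le k}\Gamma(j/2)$. We use two facts on the matrix variate $t$ distribution (Gupta and Nagar, 2000, Chapter~4). First, for $p+p'\le d$,
\[
\mathcal I(p,p'):=\int_{\mathbb R^{p\times p'}}\Delta(S)^{-\nu/2}\dd S=\Gamma(\tfrac12)^{pp'}\,\frac{F(\nu-p)F(\nu-p')}{F(\nu-p-p')F(\nu)} .
\]
Second, under the normalized density the entries of $S$ are centered and uncorrelated, with variance $1/(\nu-p-p'-1)\le1$. In particular, \eqref{eq:G} and Jensen's inequality give $G_\pi\le3n\tau^2\le3$.

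\begin{proof}[Proof of Theorem \ref{thm:student}]
We may assume $\Lambda<\infty$. The prior $\pi_{st}$ is orthogonally invariant, so \eqref{eq:Z} holds. Also $\sigma_l\le\kappa$, so $\Phi(n)\le\frac r2\log(1+n\kappa^2)$. By Lemmas~\ref{lem:local} and~\ref{lem:compare}, it suffices to find an admissible $\rho$ with
\begin{equation}\label{eq:goal}
\KL(\rho,\pi_{st})\le d\,\Phi(n)+C(rd\Lambda+r^2\log n).
\end{equation}

\emph{Construction.} Let $U,V$ have columns $u_l,v_l$, and complete them to orthogonal matrices $(U,U_\perp)$ and $(V,V_\perp)$. Put $\Sigma=\sqrt{d_1d_2}\,\mathrm{diag}(\sigma_l)$ and $\zeta_l=(1+n\sigma_l^2/d)^{-1}$, and take $\eta$ from \eqref{eq:eta}. Draw independently:
\begin{itemize}
\item $\Theta=\Sigma/\tau+2I_r+E$, where $E$ has independent entries uniform on $[-1/r,1/r]$, so that $\|E\|\le1$;
\item $X\in\mathbb R^{(d_1-r)\times r}$ and $Y\in\mathbb R^{(d_2-r)\times r}$, with independent entries $X_{il}\sim\mathcal N(0,\eta_1\zeta_l/d_1)$ and $Y_{jl}\sim\mathcal N(0,\eta_2\zeta_l/d_2)$;
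\item $S\in\mathbb R^{(d_1-r)\times(d_2-r)}$, with density proportional to $\Delta(S)^{-\nu/2}$.
\end{itemize}
Empty blocks are omitted. With $\tilde U=U+U_\perp X$ and $\tilde V=V+V_\perp Y$, let $\rho$ be the law of
\[
M=\tilde U\Sigma\tilde V^\top+\tau\tilde U(2I_r+E)\tilde V^\top+\tau U_\perp SV_\perp^\top .
\]

\emph{Admissibility.} The mean is $M^*+2\tau UV^\top$, and $\|UV^\top\|_\infty\le1$. Entry $(i,j)$ of the first summand has mean $M_{ij}^*$ and variance at most
\[
\sum_l\sigma_l^2\zeta_l\,(\eta_1d_2v_{jl}^2+\eta_2d_1u_{il}^2+1),\qquad\text{where }\sigma_l^2\zeta_l\le\min\{d/n,\sigma_l^2\}.
\]
The rows of $\tilde U$ and $\tilde V$ have mean squared norm at most $2$. So the entries of the other two summands have second moments at most $36\tau^2$ and $\tau^2$. Since $37\tau^2\le10rd/n$, the inequality $(x+y+z)^2\le3(x^2+y^2+z^2)$ and Lemma~\ref{lem:adm} show that $\rho$ is admissible.

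\emph{Divergence.} In the chosen bases,
\[
\frac M\tau=\begin{pmatrix}I&0\\X&I\end{pmatrix}\begin{pmatrix}\Theta&0\\0&S\end{pmatrix}\begin{pmatrix}I&Y^\top\\0&I\end{pmatrix}.
\]
The map $(\Theta,X,Y,S)\mapsto M/\tau$ is injective for invertible $\Theta$, with Jacobian $|\det\Theta|^{d-2r}$. Writing $\mathrm{Ent}$ for differential entropy, we get
\begin{equation}\label{eq:klst}
\KL(\rho,\pi_{st})=-\mathrm{Ent}(\Theta,X,Y)+\log\frac{\mathcal I(d_1,d_2)}{\mathcal I(d_1-r,d_2-r)}
+\E_\rho\Big[\frac\nu2\log\frac{\Delta(M/\tau)}{\Delta(S)}-(d-2r)\log|\det\Theta|\Big].
\end{equation}
Put $\chi=\frac r2(d_1\log d_1+d_2\log d_2)$. The first term is at most $r^2\log r+\chi+\mathcal E(\eta)+d\,\Phi(n)$. The ratio in the second term equals
\[
\Gamma(\tfrac12)^{r(d-r)}\,\frac{F(2r+2)}{F(2)}\prod_{j=1}^r\frac1{\Gamma(\frac{d_1+2+j}2)\,\Gamma(\frac{d_2+2+j}2)} .
\]
Here $F(2r+2)/F(2)\le(r!)^{2r}$ and $\Gamma(\frac{d_i+2+j}2)\ge\Gamma(\frac{d_i}2+1)\ge(d_i/2e)^{d_i/2}$. So the second term is at most $-\chi+Crd+2r^2\log r$.

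For the third term, let $P$ be a square matrix. Obtain $H$ from $P^\top P$ by replacing each eigenvalue below one by one. Since $H\succeq P^\top P$ and $H\succeq I$, every $D$ satisfies
\[
\Delta(PD)\le\Delta(H^{1/2}D)\le\det(H+H^{1/2}DD^\top H^{1/2})=\det(H)\,\Delta(D).
\]
The triangular factor containing $X$ is an isometry on a subspace of codimension $r$, so for this factor $\det H\le(1+\|X\|)^{2r}$. The factor containing $Y$ is treated by transposition. Hence
\[
\Delta(M/\tau)\le(1+\|X\|)^{2r}(1+\|Y\|)^{2r}\Delta(\Theta)\Delta(S).
\]
A standard Gaussian $p\times r$ matrix has expected norm at most $\sqrt p+\sqrt r$, so $\E\|X\|\le2$ and $\E\|Y\|\le2$. The singular values of $\Theta$ lie in $[1,n^2\kappa+3]$, which gives $\Delta(\Theta)\le2^r(\det\Theta)^2$. The third term is therefore at most $Crd+(2r+2)r\log(n^2\kappa+3)$. Adding the three bounds in \eqref{eq:klst} proves \eqref{eq:goal}.
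\end{proof}

\subsection{Lemmas}

The first lemma is a form of the localized bound of Zhang (2006) and Catoni (2007).

\begin{lemma}\label{lem:local}
Use the prior \eqref{eq:prior}. Let $\|M^*\|_\infty\le\kappa$ and let $\rho$ be admissible. For $x>0$, with probability at least $1-2e^{-x}$,
\[
\log\int e^{n\cR/2}\dd\post\le\KL(\rho,\pi_0)+\log Z+C(rd+x).
\]
\end{lemma}

\begin{proof}
The left side equals
\[
\log\int e^{n\cR/2+\alpha\lambda_n-nq}\dd\pi_0-\log\int e^{\alpha\lambda_n-nq}\dd\pi_0 .
\]
By \eqref{eq:mgf}, the first integral has mean $Z$, so it is at most $Ze^x$ with probability at least $1-e^{-x}$. For the second, use \eqref{eq:dv}, a Taylor expansion of $\lambda_n$ at $M^*$, and $q(M)\le\|M-M^*\|_\U^2$. By admissibility,
\[
-\log\int e^{\alpha\lambda_n-nq}\dd\pi_0\le\KL(\rho,\pi_0)+2+\frac18\sum_{s\le n}w_{\omega_s}+C_0rd .
\]
Since $e^u\le1+2u$ on $[0,1]$, we have $\E\exp(\sum_sw_{\omega_s}/C_0)\le e^{2rd}$. Thus $\sum_sw_{\omega_s}\le C_0(2rd+x)$ with probability at least $1-e^{-x}$.
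\end{proof}

\begin{lemma}\label{lem:orbit}
Let $\pi_0$ be invariant under $M\mapsto O_1MO_2^\top$ for all orthogonal $O_1,O_2$. Then, for $t>0$,
\[
\log\int e^{-8t\|M-M^*\|_\U^2}\dd\pi_0\le r\log4-(d-4r)\Phi(t).
\]
\end{lemma}

\begin{proof}
Let $O_1,O_2$ be independent Haar matrices, and let $\tilde M=O_1M^*O_2^\top$. By invariance, the integral is at most $\sup_M\E\exp(-8t\|M-\tilde M\|_\U^2)$. Fix $M$, and let $M'$ be a nearest point to $M$ in the orbit of $M^*$. Then $\|\tilde M-M'\|_\U\le2\|\tilde M-M\|_\U$, and $\|\tilde M-M'\|_\U$ has the same law as $\|\tilde M-M^*\|_\U$. So the supremum is at most $\E\exp(-2t\|\tilde M-M^*\|_\U^2)$.

Let $P_1$ and $P_2$ project onto the orthogonal complements of $\mathrm{span}(u_l)$ and $\mathrm{span}(v_l)$. Since $P_1M^*=0$ and $M^*P_2=0$,
\[
2\|\tilde M-M^*\|_\U^2\ge\|P_1\tilde M\|_\U^2+\|\tilde MP_2\|_\U^2=\sum_l\sigma_l^2\big(|P_1O_1u_l|^2+|P_2O_2v_l|^2\big).
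\]
Given $O_1u_1,\dots,O_1u_{l-1}$, the vector $y=O_1u_l$ is uniform on the unit sphere of a subspace $\mathcal H$ of dimension $d_1-l+1$. Let $P$ project onto $\mathcal H\cap\mathrm{range}(P_1)$. This space has dimension at least $d_1-2r$, and $|P_1y|\ge|Py|$.

Represent $y$ as $g/|g|$, with $g$ standard Gaussian in $\mathcal H$. The event $|g|^2\le2d$ is independent of $y$ and has probability at least $1/2$. Hence, conditionally,
\[
\E e^{-t\sigma_l^2|P_1y|^2}\le2\,\E e^{-t\sigma_l^2|Pg|^2/(2d)}\le2\big(1+t\sigma_l^2/d\big)^{-(d_1-2r)/2}.
\]
Multiply these bounds over $l$, and do the same for $O_2$.
\end{proof}

\begin{lemma}\label{lem:compare}
If $\|M^*\|_\infty\le\kappa$ and $A<\infty$, then $\|M-M^*\|_\U^2\le A\,\cR(M)$ for every $M$.
\end{lemma}

\begin{proof}
Let $|y|\le\|M^*\|_\infty$, $x\in\mathbb R$ and $u=\min\{1,|x-y|\}$. Considering the cases $|x-y|\le1$ and $|x-y|>1$ gives $|x-y|\le2\kappa u+(|x|-\kappa)_+$. Since $f'(z)\ge e^{-|z|}/4$, we also have $u\le4e^{|y|+1}|f(x)-f(y)|$. Square, average over the entries, and use $\U\le\mu(\Pi)\Pi$:
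\[
\|M-M^*\|_\U^2\le128\,\kappa^2\mu(\Pi)e^{2\|M^*\|_\infty+2}\,\|f(M)-f(M^*)\|_\Pi^2+2q(M).
\]
The claim follows from \eqref{eq:div}.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $r\in[K]$ and $\eta_1,\eta_2\in(0,1]$. For $l\le r$, let $x_l\in\mathbb R^{d_1}$, $y_l\in\mathbb R^{d_2}$ and $\beta_l\ge0$. Put $t_l=\beta_l+b$ and $s_l=t_l/(1+nt_l^2/d)$, and suppose that $\sum_l(|x_l|^2+|y_l|^2)/t_l\le rd$. Then there is a law $\rho$ with mean $\sum_lx_ly_l^\top$ such that
\begin{align*}
\mathrm{Var}_\rho(M_{ij})&\le\sum_ls_l(\eta_1y_{jl}^2+\eta_2x_{il}^2)+\frac{3rd}n,\\
\KL(\rho,\pf)&\le\frac{d+a}2\sum_l\log\Big(1+\frac{n\beta_l^2}d\Big)+\mathcal E(\eta)+C_ard+ar\log\frac1{b\sqrt n}.
\end{align*}
\end{lemma}

\begin{proof}
Set $t_l=b$ for $r<l\le K$. Draw the $\gamma_l$ independently from $\pi^\gamma$ conditioned on $[t_l,2t_l]$. For $l\le r$, draw independently $L_{\cdot l}\sim\mathcal N(x_l,\eta_1s_lI)$ and $R_{\cdot l}\sim\mathcal N(y_l,\eta_2s_lI)$. Draw the remaining columns from the prior given $\gamma$. Let $\rho$ be the law of $LR^\top$. It has the stated mean, and
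\[
\mathrm{Var}_\rho(M_{ij})\le\sum_{l\le r}\{s_l(\eta_1y_{jl}^2+\eta_2x_{il}^2)+s_l^2\}+4Kb^2 .
\]
The variance bound follows from $s_l^2\le d/(4n)$ and $4Kb^2\le2d/n$.

It suffices to bound the divergence between the laws of $(\gamma,L,R)$. For $t\ge b$, the inverse-Gamma density gives
\begin{equation}\label{eq:ig}
\pi^\gamma([t,2t])\ge c_a(b/t)^a .
\end{equation}
So $\gamma$ contributes at most $C_aK+a\sum_{l\le r}\log(t_l/b)$. By $b\sqrt n\le1$ and the Cauchy--Schwarz inequality,
\[
\log\frac{t_l}b\le\log\frac1{b\sqrt n}+\log(1+\sqrt n\,\beta_l)\le\log\frac1{b\sqrt n}+\frac12\log(1+d)+\frac12\log\Big(1+\frac{n\beta_l^2}d\Big).
\]
For $s\le\gamma$ we have $\KL(\mathcal N(x,s),\mathcal N(0,\gamma))\le\frac12\log(\gamma/s)+x^2/(2\gamma)$. Here $1\le\gamma_l/s_l\le2(1+nt_l^2/d)\le4(1+n\beta_l^2/d)$. Hence $(L,R)$ given $\gamma$ contributes at most
\[
\frac d2\sum_l\log\Big(1+\frac{n\beta_l^2}d\Big)+\mathcal E(\eta)+rd\log2+\frac{rd}2 .\qedhere
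\]
\end{proof}

\begin{remark}\label{rem:gamma}
The hyperprior enters only through \eqref{eq:ig}. The Gamma law with shape $a$ and rate $b$ gives $[t,2t]$ a mass of at least $c_ab^{2a}e^{-2bt}$ for $t\ge b$. For that law, Theorems~\ref{thm:main}, \ref{thm:prob} and~\ref{thm:frob} therefore hold with $\{K\log(1/b)+rbB^2\}/n$ added to $\varepsilon_n$.
\end{remark}

\begin{lemma}\label{lem:adm}
Let $rd\le n$, $\|M^*\|_\infty\le\kappa$ and $\Lambda<\infty$. Take $\eta$ from \eqref{eq:eta}, and put $c_l=\min\{d/n,\,2\sigma_l^2+1/n\}$. A law $\rho$ is admissible if $\|\int M\dd\rho-M^*\|_\infty\le2/n$ and
\[
w_{ij}\le33\Big\{\frac{rd}n+\sum_lc_l(\eta_1d_2v_{jl}^2+\eta_2d_1u_{il}^2)\Big\}.
\]
\end{lemma}

\begin{proof}
We have $\sum_l\sigma_l^2d_2v_{jl}^2=d_1^{-1}\sum_i(M_{ij}^*)^2\le\kappa^2$ and $\sum_lv_{jl}^2\le1$. Thus $\eta_1\sum_lc_ld_2v_{jl}^2\le3$. The same bound holds for the term in $u$, so $w_{ij}\le231$. For $W\in\{\Pi,\U\}$, all marginals of $W$ are at most $\mu(\Pi)/d_2$. Hence $\sum_{ij}W_{ij}\eta_1d_2v_{jl}^2\le1$ and $\sum_{ij}W_{ij}\eta_2d_1u_{il}^2\le1$, which gives $\sum_{ij}W_{ij}w_{ij}\le99rd/n$.
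\end{proof}

\begin{lemma}\label{lem:reverse}
Let $\alpha\in(0,1]$ and let $\pi$ be any prior. Let $\xi$ be a random index with finitely many values. Given $\xi$, draw the data from a pair $(\Pi^\xi,M^\xi)$. For measurable $S_\xi\ge0$ and any fixed $\rho$ with finite second moments,
\[
\E\int S_\xi\dd\post\ge-\log\int\E_\xi e^{-S_\xi}\dd\pi-\KL(\rho,\pi)-n\int\E_\xi\KL(P_{M^\xi},P_M)\dd\rho .
\]
\end{lemma}

\begin{proof}
Define $\lambda_n$ relative to $M^\xi$. By Jensen's inequality and \eqref{eq:dv},
\[
-\int S_\xi\dd\post\le\log\int e^{-S_\xi}\dd\post\le\log\int e^{-S_\xi+\alpha\lambda_n}\dd\pi+\KL(\rho,\pi)-\alpha\int\lambda_n\dd\rho .
\]
Take expectations and apply Jensen's inequality to the last logarithm. Then use $\E[e^{\alpha\lambda_n(M)}\mid\xi]\le1$ and $\E[-\lambda_n(M)\mid\xi]=n\KL(P_{M^\xi},P_M)\ge0$.
\end{proof}

\begin{lemma}[see Linial et al., 2007]\label{lem:john}
A matrix $M^*$ of rank at most $r$ has a factorization $\bar U\bar V^\top$ with $r$ columns in which every row has squared norm at most $\sqrt r\,\|M^*\|_\infty$.
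\end{lemma}

\begin{proof}
Assume $M^*\ne0$, and write $M_{ij}^*=\langle x_i,y_j\rangle$ in dimension $\mathrm{rank}(M^*)$. By John's theorem, after a linear change of coordinates the convex hull of the points $\pm x_i$ contains the unit ball and lies in the ball of radius $\sqrt r$. Then $|x_i|\le\sqrt r$ and $|y_j|\le\|M^*\|_\infty$. Rescale the two factors and pad them with zeros.
\end{proof}

\end{document}
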